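# Minimax recovery of time-varying correlation networks with weak links and complex trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Wu (2023) recover a time-varying correlation network from simultaneous confidence bands. They assume that, outside a short set of times, every non-zero correlation exceeds a level $\eta$. We determine how small $\eta$ can be. We consider locally stationary series with geometric dependence, sub-exponential tails, piecewise Lipschitz trends with a limited number of jumps, and covariance curves of Hölder order $\beta>1$. There are polynomially many candidate links, at lags of at most logarithmic size. When the exceptional times have total length at most $\varepsilon\to0$, we find the minimax threshold for recovery, including its logarithmic factors. When $\varepsilon$ leaves enough time for links to switch on and off, we also find the minimax time-integrated error probability up to constants. For $\beta=3$ and $\varepsilon=n^{-\kappa}$, the critical level is $n^{-s}$ up to logarithms, where
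$$s=\min\{3/7+3\kappa/8,\ 16/35+\kappa/5,\ 1/2\}.$$
This is polynomially below the estimation rate $n^{-3/7}$, and no network induced by a uniformly valid band attains it. The optimal procedure uses $\eta$ and $\varepsilon$, and we show that some knowledge of them is necessary.

**Keywords:** time-varying correlation network, recovery probability, minimax lower bound, locally stationary, margin condition

## 1 Introduction

Correlation networks summarize the dependence among many financial or biological time series, and their links often change during the observation period. The usual way to follow these changes is to estimate each dependence curve and keep a link wherever the estimate exceeds its margin of error. Guarantees for such methods require the true links to be stronger than the estimation error. Remark 2.1 reviews this literature.

Bai and Wu (2023) develop this approach for lagged cross-correlations of non-stationary series with discontinuous trends. Let $\rho_z(t)$, $z=(i,l,k)\in\mathbb B$, be the lag-$k$ correlation between series $i$ and $l$ at time $t\in[0,1]$. The network of non-zero correlations is $\tilde{\mathbb B}(t)=\{z\in\mathbb B:\rho_z(t)\ne0\}$. An estimate $\hat{\mathbb B}(\cdot)$ is judged by its recovery probability integrated over time, or equivalently by
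$$R(\hat{\mathbb B},P)=\int_0^1P\{\hat{\mathbb B}(t)\ne\tilde{\mathbb B}(t)\}\,dt. \tag{1.1}$$
Their Assumption 3.5 requires the set of *weak times*
$$\mathcal W=\{t:0<|\rho_z(t)|<\eta\text{ for some }z\in\mathbb B\} \tag{1.2}$$
to have vanishing length. There $\eta$ is a diverging multiple of $\log(n|\mathbb B|)/\sqrt{nb_n}$. Since their bandwidth satisfies $nb_n^6\to0$, this forces $\eta\gg n^{-5/12}$. Their curves have Lipschitz second derivatives, so a better bandwidth suggests that the limit should be about $n^{-3/7}$.

We show that the limit is lower as soon as the length of $\mathcal W$ is bounded by $\varepsilon=n^{-\kappa}$. Up to logarithms, it has three phases.

| Range of $\kappa$ | Critical $\eta$ | Least favorable links |
|---|---|---|
| $0<\kappa<8/49$ | $n^{-3/7}\varepsilon^{3/8}$ | switch on and off, and change sign |
| $8/49<\kappa<3/14$ | $n^{-16/35}\varepsilon^{1/5}$ | only change sign |
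| $\kappa>3/14$ | $n^{-1/2}$ | are constant |

Two effects compete. A smooth curve leaves an interval of zeros slowly, so (1.2) limits how often the network changes. Evidence can therefore be pooled over periods much longer than a bandwidth. However, a smooth curve can *cross* zero quickly. The excursion needed for a steep crossing is undetectable if it is small enough and its position is random. Such crossings use very little weak time and destroy the benefit of plain averaging. We quantify both effects and obtain matching upper and lower bounds.

Section 2 describes the procedure. Section 3 states the minimax results and two limitations that apply to all procedures. Section 4 lists open questions. The theorems are proved in Appendix A and the auxiliary results in Appendix B.

## 2 Main results

We write $|\cdot|$ for Euclidean norm, cardinality or Lebesgue measure, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The average of a function $f$ over an interval $I$ is $\bar f_I$. The smoothness index is $\beta>1$, and $q=\lceil\beta\rceil$. Constants $c,C$, with or without subscripts, depend only on the constants in Assumption 3.1. Throughout, $n$ is sufficiently large in terms of those constants.

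We observe
$$Y_{j,i}=\mu_i(t_j)+G_i(t_j,\mathcal F_j),\qquad t_j=j/n,\quad 1\le j\le n,\quad 1\le i\le p,$$
where $\mathcal F_j=(\dots,\xi_{j-1},\xi_j)$ and the $\xi_j$ are i.i.d. For $z=(i,l,k)$, put
$$\gamma_z(t)=\mathbb E\{G_i(t,\mathcal F_0)G_l(t,\mathcal F_k)\},\qquad \rho_z(t)=\frac{\gamma_z(t)}{\|G_i(t,\mathcal F_0)\|_2\|G_l(t,\mathcal F_0)\|_2}.$$

### 2.1 Difference-based local averages

We remove trends by differencing, as do Cui et al. (2021) and Bai and Wu (2023). Let $h=\lceil\log^2n\rceil$, $m=\lfloor n^{\beta/(2\beta+1)}\rfloor$ and
$$y_{z,j}=(Y_{j,i}-Y_{j-2h,i})(Y_{j+k,l}-Y_{j+k+2h,l}).$$
Call $((u-1)m/n,um/n]$ the $u$th *batch*. Let $\bar y_{z,u}$ be the mean of $y_{z,j}$ over $(u-1)m+3h<j\le um-3h$.

For an interval $I$, define $Z^0_{z,I}$ as $\sqrt{n|I|}$ times the mean of $\bar y_{z,u}$ over the even batches inside $I$. Define $Z^1_{z,I}$ likewise from the odd batches. These are two nearly independent estimates of $\sqrt{n|I|}\,\bar\gamma_{z,I}$.

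### 2.2 Switches and hidden sign changes

For $n^{-1}\le\eta\le1$ and $0\le\varepsilon\le1$, define
$$\tau=\eta^{1/\beta},\qquad x=n\eta^2\tau,\qquad \lambda=\log(e+1/x),\qquad b=(\lambda/n)^{1/(2\beta+1)},$$
$$S=1+\frac{\varepsilon}{\tau},\qquad N=\frac{(\varepsilon\wedge\tau)\,b^{\beta-1}}{\eta},\qquad \Delta(\Lambda)=\frac{S\,(\Lambda+\sqrt{\Lambda N})}{n\eta^2}. \tag{2.1}$$

These quantities have a simple informal meaning. Switching a link on takes weak time of order $\tau$, so the network passes through about $S$ epochs at most. An excursion of width $b$ and height $b^\beta$ is the largest that can be hidden. It permits a crossing with slope $b^{\beta-1}$, which takes weak time $\eta/b^{\beta-1}$. Each epoch can thus contain about $N$ hidden sign changes. Testing a signal with $N$ unknown signs at error level $e^{-\Lambda}$ requires energy $\Lambda+\sqrt{\Lambda N}$, while an epoch supplies $n\eta^2/S$. The ratio is $\Delta(\Lambda)$.

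### 2.3 Recovering the network via window tests

The constants $x_0,K_0,K_1,K,c_1$ below are chosen in Appendix A.1.

**Algorithm 2.1.** The inputs are $\eta$, $\varepsilon$ and $\Lambda\ge1$. If $x>\log^2n$, first lower $\eta$ until $x=\log^2n$.

1. Cut $[0,1]$ into $\lfloor n\eta^2/\{K(x+\Lambda+\sqrt{\Lambda N})\}\rfloor$ *windows* of equal length $\ell$, and put $V=n\eta^2\ell$. If this number is zero, report the empty network.
2. Cut each window into $D=q\lceil K_1(V+N)\rceil$ equal *blocks*. For each $z$, compute $T=\sum_IZ^0_{z,I}Z^1_{z,I}$ over the blocks of the window.
3. If $x<x_0$, also cut the window into $q\lfloor\ell/(qb)\rfloor$ equal *cells*. Let $U$ count the cells with $|Z^0_{z,I}|>K_0\sqrt\lambda$. If $x\ge x_0$, put $U=0$.
4. Report $z$ throughout the window if $T\ge c_1V$ or $U\ge V$.

The statistic $U$ detects links with many large excursions. The other links have few sign changes, and $T$ detects them.

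**Remark 2.1.** Time-varying graphs have been estimated or tested through local smoothing by Kolar and Xing (2011), Chen et al. (2013) and Lu et al. (2018), among others. Condition (1.2) is a one-level version of the margin condition of Mammen and Tsybakov (1999). Under margin conditions at all small levels, Audibert and Tsybakov (2007) and Rigollet and Vert (2009) prove optimality results for plug-in rules. The former also point out that smoothness and margin conditions constrain each other.

Quadratic tests and random-sign priors are classical (Ingster and Suslina, 2003). Lepski and Spokoiny (1999) combine quadratic and thresholded statistics, and Ingster and Stepanova (2014) select non-zero curves when the selected set does not vary with time. We use these ideas. To our knowledge, the role of hidden crossings, the index (2.1) and the resulting phases are new.

## 3 Theoretical properties

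Let $\delta_4(G_i,k)=\sup_t\|G_i(t,\mathcal F_k)-G_i(t,\mathcal F_k^*)\|_4$, where $\mathcal F_k^*$ has $\xi_0$ replaced by an independent copy (Wu, 2005).

**Assumption 3.1.** Fix $\beta>1$, $\chi\in(0,1)$, $0\le\phi<\beta/(2\beta+1)$ and $C_0\ge10$. For all $i$, $z\in\mathbb B$ and $s,t\in[0,1]$:

- (A1) $\|G_i(t,\mathcal F_0)-G_i(s,\mathcal F_0)\|_4\le C_0|t-s|$.
- (A2) $G_i(t,\mathcal F_0)$ has mean zero and variance at least $1/C_0$, and $\mathbb E\exp(|G_i(t,\mathcal F_0)|/C_0)\le2$.
- (A3) $\delta_4(G_i,k)\le C_0\chi^k$ for $k\ge0$.
- (A4) $|\gamma_z^{(q-1)}(t)-\gamma_z^{(q-1)}(s)|\le C_0|t-s|^{\beta-q+1}$.
- (A5) $|\mu_i(t_j)-\mu_i(t_{j-1})|\le C_0/n$, except at no more than $C_0n^\phi$ *jumps* $j$, where it is at most $C_0$.

The case $\beta=3$ corresponds to the setting of Bai and Wu (2023), who take $\phi<2/5$.

**Assumption 3.2.** We have $1\le|\mathbb B|\le n^{C_0}$. Every $(i,l,k)\in\mathbb B$ satisfies $i\ne l$, $k\ge0$ and $\chi^k\ge n^{-1/4}$, with $i<l$ if $k=0$.

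The number of lags may diverge. Their size is restricted because (A3) forces correlations at very long lags to be negligible. Assumption 3.2 is in force from now on.

Let $\mathcal P(\eta,\varepsilon)$ be the class of models that satisfy Assumption 3.1 and $|\mathcal W|\le\varepsilon$. The minimax risk is
$$R^*(\eta,\varepsilon)=\inf_{\hat{\mathbb B}}\sup_{P\in\mathcal P(\eta,\varepsilon)}R(\hat{\mathbb B},P).$$
Finally, put
$$\Lambda_0=\log(e|\mathbb B|),\quad \Delta_0=\Delta(\Lambda_0),\quad \Lambda_*=\Lambda_0+\max\{0,\log(1/\Delta_0)\},\quad \Delta_*=\Delta(\Lambda_*).$$

**Theorem 3.1.** *Let $n^{-1}\le\eta\le1$ and $0\le\varepsilon\le1$.*

*(i) (Upper bound.) $R^*(\eta,\varepsilon)\le C(\varepsilon+\Delta_*)$. Algorithm 2.1 attains this bound for a suitable $\Lambda$.*

*(ii) (Matching lower bound.) If $\varepsilon\ge C\tau$, then $R^*(\eta,\varepsilon)\ge c\min\{1,\varepsilon+\Delta_*\}$.*

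*(iii) (Recovery threshold.) Let $n\to\infty$ and $\varepsilon\to0$, with no condition on $\varepsilon/\tau$. If $\Delta_0\to0$, then $R^*(\eta,\varepsilon)\to0$. If $\Delta_0\to\infty$, then*
$$R^*(\eta,\varepsilon)\ge\frac{|\mathbb B|}{|\mathbb B|+1}-o(1).$$

The lower bounds use only Gaussian series with zero trends and at most one link at any time. Thus the trends, dependence and tails allowed by Assumption 3.1 do not change these orders.

**Corollary 3.1.** *Let $\beta=3$.*

*(i) Let $\varepsilon=n^{-\kappa}$ and $\eta=n^{-s}$, with $\kappa>0$ and $0\le s\le1$. Put*
$$s^*(\kappa)=\min\Big\{\frac37+\frac{3\kappa}8,\ \frac{16}{35}+\frac\kappa5,\ \frac12\Big\}.$$
*Then $R^*\to0$ if $s<s^*(\kappa)$, and $\liminf R^*\ge1/2$ if $s>s^*(\kappa)$.*

*(ii) Let $n^{-1}\le\eta_n\le1$. Then $R^*(\eta_n,\varepsilon_n)\to0$ for every sequence $\varepsilon_n\to0$ if and only if*
$$\liminf_{n\to\infty}\ \eta_n\{n/\log(e|\mathbb B|)\}^{3/7}>0.$$

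Part (ii) gives the weakest level that can be used in Assumption 3.5 of Bai and Wu (2023) for the network of non-zero correlations. Any positive multiple of $\{\log(e|\mathbb B|)/n\}^{3/7}$ suffices, and no factor $\log n$ is needed.

**Remark 3.1.** If all $\rho_z$ are required to be non-negative, the same proof gives Theorem 3.1 with $N=0$. The critical exponent for $\beta=3$ then becomes $\min\{3(1+\kappa)/7,1/2\}$. Sign changes therefore cost a power of $n$ for every $0<\kappa<3/14$.

The next theorem shows what must be given up to go below the estimation rate.

**Theorem 3.2.** *(i) (Confidence bands are insufficient.) Let $\eta\ge n^{-1}$ and $C\tau\le\varepsilon\le1$. Suppose that $P\{z\in\hat{\mathbb B}(t)\}\le\alpha$ whenever $P\in\mathcal P(\eta,\varepsilon)$ and $\rho_z(t)=0$. Then some stationary $P\in\mathcal P(\eta,0)$ has*
$$R(\hat{\mathbb B},P)\ge1-\alpha-C\sqrt x.$$

*(ii) (Full adaptation is impossible.) Fix $0<\kappa<1/(12\beta+6)$ and let $\eta=n^{-\beta/(2\beta+1)-3\kappa}$. Both $R^*(\eta,0)$ and $R^*(1,n^{-\kappa})$ tend to zero, but every estimator satisfies*
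$$\sup_{P\in\mathcal P(\eta,0)}R(\hat{\mathbb B},P)+\sup_{P\in\mathcal P(1,n^{-\kappa})}R(\hat{\mathbb B},P)\ge1-o(1).$$

Part (i) is in the spirit of Low (1997) and Genovese and Wasserman (2008). Consider any band with coverage $1-\alpha$ uniformly under Assumption 3.1, and report a link when the band excludes zero. If $\eta=o(n^{-\beta/(2\beta+1)})$, its worst-case recovery probability is at most $\alpha+o(1)$. This holds whatever kernel, bandwidth or variance reduction is used.

**Remark 3.2.** Family-wise error control under the empty network is compatible with the optimal exponents. With $\Lambda=2\log(n|\mathbb B|)$, Algorithm 2.1 still attains Corollary 3.1(i). A union bound over links and windows in Appendix A.1 shows that, under the empty network, it reports a link at some time with probability $O(1/n)$.

## 4 Conclusion and future work

We have found the signal strength needed to recover the network of non-zero correlations under criterion (1.1). Once links can switch on and off, we have also found the order of the minimax risk. Recovery is possible well below the accuracy with which the curves can be estimated, and hidden sign changes limit the gain.

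Our constants are not optimized, and the tuning of Algorithm 2.1 depends on the constants of the class. A practical calibration remains to be developed. We have not treated non-zero null curves, which Bai and Wu (2023) allow, or the precise decay of the risk when $\varepsilon<C\tau$.

## Appendix A. Proofs

Put $\eta'=\eta/C_0$, $c_0=C_0^{-2/\beta}$ and $\nu=b/\tau=(\lambda/x)^{1/(2\beta+1)}$. Then
$$N\le\nu^{\beta-1},\qquad n\eta^2b=\lambda\nu^{-2\beta}. \tag{A.1}$$
In particular, $N$ is bounded whenever $x$ is bounded away from zero. For large $\nu$ we have $\lambda\le(2\beta+2)\log\nu$. Also $\Delta_0\ge1/n$, so $\Lambda_*\le C\log n$.

We use three propositions, which are proved in Appendix B.

**Proposition A.1.** *Under Assumption 3.1 there is an event $\Omega$, of probability at least $1-1/n$, with the following property. Fix $z\in\mathbb B$ and a family of non-overlapping intervals $I$ of common length at least $n^{-1/(2\beta+1)}\log^{-3}n$. Then*
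$$Z^s_{z,I}=\theta_I+a_I^s+\zeta_I^s,\qquad \theta_I=\sqrt{n|I|}\,\bar\gamma_{z,I},\qquad s=0,1.$$
*The $\zeta_I^s$ are independent over $I$ and $s$, with $\mathbb E\exp(u\zeta_I^s)\le\exp(Cu^2)$ for all real $u$. On $\Omega$, $\sum_I(a_I^s)^2\le1$.*

**Proposition A.2.** *Let $f$ satisfy the Hölder condition in (A4).*

*(i) If $J$ is the union of $q$ consecutive intervals $I$ of length $r$, then*
$$\sup_J|f|+r\sup_J|f'|\le C\big(\max_I|\bar f_I|+r^\beta\big).$$

*(ii) If $J$ is a closed interval and $|\{t\in J:0<|f(t)|<\eta'\}|<c_0\tau$, then either $|f|<\eta'$ throughout $J$, or $f\ne0$ almost everywhere on $J$.*

For the lower bounds, take $\mu=0$ and $\xi_j\sim N(0,I_p)$. Given $z=(i,l,k)$ and a function $f$, let
$$G_l(t,\mathcal F_j)=\xi_{j,l}+f(t)\xi_{j-k,i},\qquad G_{i'}(t,\mathcal F_j)=\xi_{j,i'}\quad(i'\ne l). \tag{A.2}$$
Then $\gamma_z=f$ and $\rho_z=f/\sqrt{1+f^2}$. All other curves indexed by $\mathbb B$ vanish.

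Call $f$ *admissible* if $|f|\le n^{-1/4}$, $|f'|\le1$, and $f$ satisfies (A4) with constant $1$. The model then satisfies Assumption 3.1, where (A3) uses $\chi^k\ge n^{-1/4}$. Moreover, $|f|\ge2\eta$ implies $|\rho_z|\ge\eta$.

We reveal the variables $Y_{j,i}=\xi_{j,i}$ for $j\le0$, which can only lower the minimax risk. The pairs $(Y_{j-k,i},Y_{j,l})$ are independent over $j$. Writing $f_j=f(t_j)$, the likelihood ratio against $f=0$ is
$$L_f=\prod_j\exp\big(f_jY_{j-k,i}Y_{j,l}-f_j^2Y_{j-k,i}^2/2\big).$$
Direct Gaussian integration gives, for admissible $f$ and $g$,
$$\mathrm{KL}(P_f,P_g)=\tfrac12\sum_j(f_j-g_j)^2, \tag{A.3}$$
$$\mathbb E_0L_fL_g=\prod_j(1-2f_jg_j)^{-1/2}\le\exp\sum_j(f_jg_j+2f_j^2g_j^2). \tag{A.4}$$

**Proposition A.3 (Hiding a link).** *For every $\vartheta\in(0,1]$ there is $c(\vartheta)>0$ with the following property. Suppose that $x\le\log^2n$, $\Lambda\ge1$, and $J$ is an interval with*
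$$|J|\ge\tau,\qquad n\eta^2|J|\le c(\vartheta)(\Lambda+\sqrt{\Lambda N}).$$
*Then there is a random admissible function $f$ on $J$ such that:*

- *$f=2\eta$ near both endpoints, and $f\ne0$ almost everywhere;*
- *$|\{t\in J:|f(t)|<2\eta\}|\le\varepsilon\wedge\tau$;*
- *the mixture law of the pairs with $t_j\in J$ has Kullback–Leibler divergence at most $\vartheta\Lambda$ with respect to their law under $f=0$.*

### A.1 Proof of Theorem 3.1

**Proof of (i).** First suppose that $x\le\log^2n$ and that Algorithm 2.1 has at least one window. Then
$$K(x+\Lambda+\sqrt{\Lambda N})\le V\le2K(x+\Lambda+\sqrt{\Lambda N}),\qquad \ell\ge K\tau. \tag{A.5}$$
We prove that
$$R(\hat{\mathbb B},P)\le C\Big\{\varepsilon\,\frac{x+\Lambda+\sqrt{\Lambda N}}x+|\mathbb B|e^{-\Lambda}+\frac1n\Big\}. \tag{A.6}$$
We take $x_0\le1$ and $K\ge16$. The constant $K$ is chosen last. The constant $K_1$ takes one value for $x<x_0$ and another for $x\ge x_0$.

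**Step 1: good windows.** By (A2), $\{0<|\gamma_z|<\eta'\}\subset\mathcal W$. Call a window $J$ *good* if $|J\cap\mathcal W|<c_0\tau$. The other windows have total length at most
$$\ell\varepsilon/(c_0\tau)=\varepsilon V/(c_0x).$$

In a good window, call $z$ *off* if $|\gamma_z|<\eta'$ throughout, and *on* otherwise. An off curve vanishes on $J\setminus\mathcal W$. An on curve is non-zero almost everywhere on $J$, by Proposition A.2(ii). Hence $\tilde{\mathbb B}(t)$ is the set of on links for almost every $t\in J\setminus\mathcal W$.

It therefore suffices to show that a fixed $z$ is misclassified in a fixed good window with probability at most $Ce^{-\Lambda}$ on $\Omega$. For an off link and any partition of $J$, Jensen's inequality gives
$$\sum_I\theta_I^2\le n\int_J\gamma_z^2\le x. \tag{A.7}$$

**Step 2: the count statistic, for $x<x_0$.** Choose $K_0\ge2$ so that
$$P(|\zeta_I^0|>K_0\sqrt\lambda-2)\le e^{-\lambda-2}.$$
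Call a cell *noisy* when this event occurs. Since $b\ge\tau$, the number of cells is at most $\ell/\tau=V/x\le Ve^\lambda$. The expected number of noisy cells is thus at most $Ve^{-2}$. By Chernoff's bound, fewer than $V$ cells are noisy, except with probability $e^{-V/2}\le e^{-\Lambda}$.

Work on this event and on $\Omega$. If $z$ is off, (A.7) gives $|\theta_I|\le1$. Only noisy cells are then counted, so $U<V$.

Call a cell *large* if $|\theta_I|>2K_0\sqrt\lambda$. Every large cell that is not noisy is counted. Hence $U\ge V$ whenever there are at least $2V$ large cells.

**Step 3: the remaining on links have large block energy.** Let $r=\ell/D$, and now let $\theta$ be the vector indexed by blocks. We claim that
$$|\theta|^2\ge4c_1V \tag{A.8}$$
if $z$ is on and either $x\ge x_0$ or there are fewer than $2V$ large cells.

Suppose $x<x_0$. Since $V\ge\max(1,\sqrt N)$ and $\nu\ge1$, (A.1) gives
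$$\frac rb=\frac{V}{Dn\eta^2b}\ge\frac{c\,\nu^{2\beta-(\beta-1)/2}}{K_1\lambda}.$$
The right side diverges as $x\to0$. Once $K_1$ has been fixed below, we choose $x_0$ so that $r\ge2qb$. The cells are then well defined and have length in $[b,2b]$.

Group the cells into *patches* of $q$ consecutive cells. Each patch overlaps at most two blocks. On a patch with no large cell, all cell averages are at most $2K_0b^\beta$ in absolute value. By Proposition A.2(i), $|\gamma_z'|\le Cb^{\beta-1}$ there.

Discard three kinds of blocks.

- Those overlapping a patch with a large cell. There are at most $4V$.
- Those remaining blocks on which $\gamma_z$ reaches both $\eta'$ and $-\eta'$. By the slope bound, each contains weak time at least $c\eta/b^{\beta-1}$. Since $|J\cap\mathcal W|\le\varepsilon\wedge\tau$, there are at most $CN$.
- Those of which more than a quarter lies in $\mathcal W$. There are at most $4\tau/r\le4D/K\le D/4$.

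The constants here do not depend on $K_1$ or $x_0$. Choose $K_1$ so that the first two kinds number at most $D/4$. At least $D/2$ blocks then remain.

On each remaining block, up to a change of sign, $\gamma_z>-\eta'$ everywhere and $\gamma_z\ge\eta'$ on three quarters of the block. Thus $|\bar\gamma_{z,I}|\ge\eta'/2$, and $|\theta|^2\ge V/(8C_0^2)$.

Now suppose $x\ge x_0$. Then $r\le\tau/(K_1x_0)$. Choose the second value of $K_1$ so that the term $Cr^\beta$ in Proposition A.2(i) is at most $\eta'/2$. Arrange the blocks in groups of $q$ consecutive ones. Since $|J\cap\mathcal W|\le\ell/2$, at least half of the groups contain a point where $|\gamma_z|\ge\eta'$. Each such group has a block with $|\bar\gamma_{z,I}|\ge c\eta$. This proves (A.8) for a small constant $c_1$.

In this second case $N\le C$, so
$$r\ge c\tau/x\ge cn^{-1/(2\beta+1)}\log^{-2}n.$$
Proposition A.1 therefore applies to the blocks in both cases.

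**Step 4: the quadratic statistic.** Apply the sub-Gaussian tail bound and Bernstein's inequality for sub-exponential variables. With probability at least $1-Ce^{-\Lambda}$, for $s=0,1$,
$$|\langle\theta,\zeta^s\rangle|\le C|\theta|\sqrt\Lambda,\qquad |\zeta^s|^2\le C(D+\Lambda),\qquad |\langle\zeta^0,\zeta^1\rangle|\le C(\sqrt{D\Lambda}+\Lambda).$$
Expand $T$, and bound the terms involving $a^s$ by the Cauchy–Schwarz inequality. On $\Omega$ this gives
$$\big|T-|\theta|^2\big|\le\tfrac12|\theta|^2+C(\Lambda+\sqrt{D\Lambda})\le\tfrac12|\theta|^2+CV/\sqrt K,$$
where the last step uses (A.5).

Take $K$ large. For an off link, $|\theta|^2\le V/K$ by (A.7), so $T<c_1V$. Under (A.8), $T\ge c_1V$. Together with Steps 1 and 2, this proves (A.6).

**Step 5: the choice of $\Lambda$.** We may assume $\Delta_0\le1$. If $x\le\log^2n$, take $\Lambda=\Lambda_*$. When there is no window, $\Delta_*\ge1/(2K)$ because $x/(n\eta^2)=\tau\to0$, and the claim is trivial. Otherwise (A.6) proves it, since
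$$|\mathbb B|e^{-\Lambda_*}\le\Delta_0,\qquad n^{-1}\le\Delta_0\le\Delta_*.$$
If $x>\log^2n$, lowering $\eta$ only enlarges the class. With $\Lambda=\log(n|\mathbb B|)$, (A.6) then gives the bound $C(\varepsilon+1/n)$. This proves (i).

**Construction for (ii) and (iii).** Suppose $x\le\log^2n$. A *slot* consists of a *core* interval and two *ramps* of length $C_1\tau$, one on each side. On the core we use Proposition A.3. On each ramp we use a rescaled smooth step between $0$ and $2\eta$. The step vanishes on the outermost length $\tau$ and is constant near the core. It is admissible for a large constant $C_1$.

An active slot has weak time at most $C_2\tau$, where $C_2=2C_1+1$. By (A.3), its ramps add at most $C_3x$ to the divergence.

Different links may be activated in disjoint slots, using (A.2) within each. All derivatives vanish at the junctions, so the glued curves have Hölder constant at most $2$, and Assumption 3.1 holds. Since $n\tau\ge n^{1-1/\beta}$ exceeds every lag, the likelihood ratios of different slots involve disjoint sets of observations.

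Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. We use the elementary bound
$$\mathrm{kl}(u,v)\ge u\log(1/v)-\log2. \tag{A.9}$$

**Proof of (ii).** Compare $f=0$ with an arbitrarily small multiple of a smooth function that is positive exactly on $(0,\varepsilon)$. This shows that $R^*\ge\varepsilon/2$.

Assume $\varepsilon\ge C_2\tau$, and put $S_1=\lfloor\varepsilon/(C_2\tau)\rfloor$. Then $S\le4C_2S_1$. If $x\ge\Lambda_*/(8C_3)$, then $N\le C$ and $\Delta_*\le C\varepsilon$, and we are done. So assume the opposite, which implies $x\le\log^2n$.

Let $\delta=c_3\min(1,\Delta_*)$, with $c_3\le1/8$ small. If $\delta\le\varepsilon$, we are again done. Otherwise, cut $[0,1]$ into $S_1$ equal *periods* and use cores of length $\ell=\delta/S_1\ge C_2\tau$. Each period holds $\lfloor1/(2\delta)\rfloor$ disjoint slots. It therefore offers
$$M=|\mathbb B|\lfloor1/(2\delta)\rfloor$$
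choices of a link and a slot.

If $\Delta_0<1$, then $\Delta_*\le\Delta_0\{1+\log(1/\Delta_0)\}\le2\sqrt{\Delta_0}$, so $\lfloor1/(2\delta)\rfloor\ge\Delta_0^{-1/2}$. In every case, therefore, $\log(eM)\ge\Lambda_*/2$.

For small $c_3$, Proposition A.3 applies with $\Lambda=\Lambda_*$ and $\vartheta=1/8$. Activating one choice then has divergence at most
$$\Lambda_*/8+C_3x\le\tfrac12\log(eM).$$

Independently in each period, activate nothing with probability $1/2$, and otherwise activate one uniformly chosen pair of a link and a slot. Every resulting model lies in $\mathcal P(\eta,\varepsilon)$.

Fix a period. Let $\mathbb E_d$ be expectation given its choice $d$, with $d=0$ meaning no activation. For $d\ge1$, let $\psi_d$ be the fraction of the corresponding core on which $\hat{\mathbb B}(t)$ consists exactly of the corresponding link. The time of error in this period is at least $\ell(1-\psi_d)$ under choice $d\ge1$. Under choice $0$, it is at least $\ell\sum_d\psi_d$.

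Put $u=M^{-1}\sum_d\mathbb E_d\psi_d$ and $v=M^{-1}\sum_d\mathbb E_0\psi_d$. Data processing and convexity give $\mathrm{kl}(u,v)\le\frac12\log(eM)$. If $u\le1/2$, the expected time of error is at least $\ell/4$. If $u>1/2$, then (A.9) gives $v\ge1/(4eM)$, and the expected time of error is at least $\ell/(8e)$. Summing over periods yields $R^*\ge\delta/(8e)$.

**Proof of (iii).** If $\Delta_0\to0$, then $\Delta_*\le2\sqrt{\Delta_0}\to0$, and (i) applies.

Let $\Delta_0\to\infty$. Then $x=o(\Lambda_0)$, since $x\ge c\Lambda_0$ would imply $N\le C$ and $\Delta_0\le C(\tau+\varepsilon)$.

If $\varepsilon<C_2\tau$, use the single core $[0,1]$ without ramps. Otherwise, let each of the $S_1$ periods be one slot. In both cases the cores cover length at least $1-\varepsilon$. Each core $J$ satisfies $|J|\ge\tau$ and
$$n\eta^2|J|\le C(\Lambda_0+\sqrt{\Lambda_0N})/\Delta_0.$$
By Proposition A.3, activating a link has divergence $o(\Lambda_0)$.

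Independently for each core, choose uniformly among the empty network and the $|\mathbb B|$ one-link networks. Define $\psi_d$, $u$ and $v$ as before, now including the empty network in the averages. Since $\sum_d\psi_d\le1$, we have $v\le1/(|\mathbb B|+1)$. Also $\mathrm{kl}(u,v)=o(\Lambda_0)$.

Along subsequences with bounded $|\mathbb B|$, Pinsker's inequality gives $u\le v+o(1)$. Along subsequences with $|\mathbb B|\to\infty$, (A.9) gives $u=o(1)$. The expected fraction of each core that is recovered is thus at most $1/(|\mathbb B|+1)+o(1)$, uniformly over cores. $\square$

### A.2 Proof of Corollary 3.1

We have $S\sqrt{\varepsilon\wedge\tau}\asymp\sqrt\varepsilon+\varepsilon/\sqrt\tau$. For $\beta=3$, it follows that
$$\Delta_0\asymp\frac{\Lambda_0}{n\eta^2}+\frac{\varepsilon\Lambda_0}{n\eta^{7/3}}+\frac{b\sqrt{\varepsilon\Lambda_0}}{n\eta^{5/2}}+\frac{b\,\varepsilon\sqrt{\Lambda_0}}{n\eta^{8/3}}.$$
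Here $b=n^{-1/7+o(1)}$ and $\Lambda_0=n^{o(1)}$. The four terms have critical exponents
$$1/2,\qquad 3(1+\kappa)/7,\qquad 16/35+\kappa/5,\qquad 3/7+3\kappa/8.$$
The second exceeds the fourth, so (i) follows from Theorem 3.1(iii).

The condition in (ii) says that $\liminf x/\Lambda_0>0$. If it holds, then $N\le C$ and
$$\Delta_0\le C\{\varepsilon_n+\Lambda_0/(n\eta_n^2)\}\to0.$$
If it fails, take $\varepsilon_n=\sqrt{x/\Lambda_0}$ along a subsequence on which this tends to zero. There $\Delta_0\ge\varepsilon_n\Lambda_0/x\to\infty$. $\square$

### A.3 Proof of Theorem 3.2

**Proof of (i).** We may assume $x\le1$. Fix $z$, and let $P$ be the model (A.2) with $f\equiv2\eta$.

Given $t$, use two ramps to bring $f$ down to zero at $t$ and back to $2\eta$. The new model belongs to $\mathcal P(\eta,\varepsilon)$. By (A.3), its divergence from $P$ is at most $Cx$. Pinsker's inequality gives $P\{z\in\hat{\mathbb B}(t)\}\le\alpha+C\sqrt x$. Now integrate over $t$.

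**Proof of (ii).** The two minimax risks vanish by Theorem 3.1(iii). For the remaining claim we match moments, following Lepski et al. (1999).

Fix an integer $H>1/\kappa$. Put $b_0=n^{-1/(2\beta+1)}$, $a_0=b_0^\beta n^{-\kappa}$ and $w=2\eta/a_0=2n^{-2\kappa}$. Let $\pi_0,\dots,\pi_H$ be the Lagrange polynomials for the nodes $0,\dots,H$. The signed measure
$$\delta_w-\sum_{j=0}^H\pi_j(w)\delta_j$$
annihilates all polynomials of degree at most $H$. Moreover, $\pi_0(w)=1-O(w)$ and $\pi_j(w)=O(w)$ for $j\ge1$.

Let $F_1$ and $F_0$ be its normalized positive and negative parts. They have the same first $H$ moments. The law $F_1$ is supported on $[w,H]$, and $F_0(\{0\})=1-O(w)$.

Take a smooth $\varphi\ge0$, supported on $[-1,1]$, whose integer translates sum to one. In (A.2), set
$$f(t)=a_0\sum_dv_d\,\varphi(t/b_0-d),$$
with the $v_d$ i.i.d. from $F_1$ or from $F_0$. This function is admissible.

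Under $F_1$, we have $f\ge2\eta$ everywhere, so the model lies in $\mathcal P(\eta,0)$. Under $F_0$, Markov's inequality gives $|\{f\ne0\}|\le n^{-\kappa}$ with probability $1-o(1)$. On that event the model lies in $\mathcal P(1,n^{-\kappa})$. The networks under the two priors thus differ on a set of length $1-o(1)$. It remains to show that the mixture laws merge in total variation.

Change the law of one $v_d$ at a time. Condition on series $i$ and on the other coefficients. A sufficient statistic for $v_d$ then has law $N(a_0W_dv_d,1)$, where
$$W_d^2=\sum_j\varphi^2(t_j/b_0-d)\,\xi_{j-k,i}^2.$$
Expand the normal density to order $H$ in $L^1$. Since the moments agree, the total variation distance caused by this change is at most a constant depending on $H$ times
$$\mathbb E(a_0W_d)^{H+1}=O(n^{-\kappa(H+1)}).$$
Summing over the $O(1/b_0)$ coefficients gives $o(1)$. $\square$

## Appendix B. Proof of auxiliary results

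### B.1 Proof of Proposition A.1

Call an event *negligible* if its probability is smaller than every power of $n$. A union of polynomially many of the negligible events below is again negligible.

Put $X_{j,i}=G_i(t_j,\mathcal F_j)$, and let $X'_{j,i}$ be the centered version of
$$\mathbb E\{X_{j,i}\mathbf 1(|X_{j,i}|\le h)\mid\xi_{j-h},\dots,\xi_j\}.$$
By (A2) and (A3), $|X'_{j,i}|\le2h$ and $\|X_{j,i}-X'_{j,i}\|_4\le Ce^{-ch}$. Outside a negligible event, $|X_{j,i}-X'_{j,i}|\le1/n$ for all $j$ and all nodes that occur in $\mathbb B$.

Fix $z=(i,l,k)$ and note that $k\le h$. Let $y_j^\circ$ and $y_j'$ be $y_{z,j}$ computed from $X$ and $X'$, respectively. By (A5), outside the negligible event, $|y_{z,j}-y_j'|\le Ch^2$ for all $j$. This improves to $Ch^2/n$ unless $j$ is within $3h$ of a jump of $\mu_i$ or $\mu_l$.

Three of the four products in $y_j'$ have independent centered factors. Hence, by (A1),
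$$\mathbb Ey_j'=\gamma_z(t_j)+O(h/n).$$

Let $\Pi_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$. By (A3) and Hölder's inequality,
$$\|\Pi_{j-s}y_j^\circ\|_2\le C\sum_{d\in\{0,-2h,k,k+2h\}}\chi^{s+d}\mathbf 1(s+d\ge0).$$
The sum of these bounds over $s\in\mathbb Z$ is at most $C$. For fixed $s$, the variables $\Pi_{j-s}y_j^\circ$ are orthogonal. Thus any sum of $v\le n$ consecutive $y_j^\circ$ has variance at most $Cv$. The same holds for $y_j'$, since $\|y_j'-y_j^\circ\|_2\le Ce^{-ch}$.

The variable $y_j'$ depends only on $\xi_{j-3h},\dots,\xi_{j+3h}$. Its batch means $\bar y_u'$ are therefore independent. Within a batch, form sums over stretches of length $7h$. These sums are bounded by $Ch^3$, and alternate stretches are independent. Applying Bernstein's inequality to the odd and even stretches separately gives
$$P(\sqrt m\,|\bar y_u'-\mathbb E\bar y_u'|>v)\le4e^{-cv^2},\qquad 0\le v\le\log n.$$

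Truncate $\sqrt m(\bar y_u'-\mathbb E\bar y_u')$ at $\log n$ and recenter it, obtaining $W_u$. The $W_u$ are independent and sub-Gaussian with a bounded constant. The truncation acts only on a negligible event, and the recentering is smaller than every power of $n$.

By (A1) and (A2), $\gamma_z$ is Lipschitz. Hence, on an event $\Omega$ with negligible complement, for all $z$ and $u$,
$$\bar y_{z,u}=\gamma_z(um/n)+m^{-1/2}W_u+O(m/n+h^3d_u/m),$$
where $d_u$ counts the jumps of $\mu_i$ and $\mu_l$ in batch $u$.

An interval $I$ contains of order $n|I|/m$ batches of each parity. Their average of $\gamma_z(um/n)$ is $\bar\gamma_{z,I}+O(m/n)$. Define $\zeta_I^s$ as $\sqrt{n|I|/m}$ times the corresponding average of the $W_u$. These variables have the stated properties. Finally, on $\Omega$,
$$\sum_I(a_I^s)^2\le C\Big(\frac{m^2}n+\frac{h^6n^{2\phi}}{n|I|}\Big)\to0,$$
because $\phi<\beta/(2\beta+1)$. $\square$

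### B.2 Proof of Proposition A.2

(i) On $J$, the function $f$ differs from a Taylor polynomial of degree $q-1$ by $O(r^\beta)$. Their derivatives differ by $O(r^{\beta-1})$. A polynomial of degree at most $q-1$ with zero average on each of $q$ consecutive intervals has $q$ roots, so it vanishes. The largest absolute average is therefore a norm on these polynomials. Rescaling and equivalence of norms give the claim.

(ii) Suppose that $|f(t_1)|\ge\eta'$ for some $t_1\in J$, and that the zeros of $f$ in $J$ have positive measure. Let $t_0$ be an accumulation point of these zeros that is nearest to $t_1$.

By Rolle's theorem and continuity, $f,\dots,f^{(q-1)}$ all vanish at $t_0$. Hence $|f(t)|\le C_0|t-t_0|^\beta$, which is less than $\eta'$ for $|t-t_0|<c_0\tau$. In particular, $|t_1-t_0|\ge c_0\tau$.

The zeros strictly between $t_0$ and $t_1$ are isolated, hence countable. Thus $0<|f|<\eta'$ on a subset of $J$ of measure at least $c_0\tau$, a contradiction. $\square$

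### B.3 Proof of Proposition A.3

Write $V=n\eta^2|J|$. We choose a small constant $c_4$, then a large $N_0=N_0(\vartheta)$, and finally a small $c(\vartheta)$.

If $N\le N_0\Lambda$ or $V\le\vartheta/4$, take $f\equiv2\eta$. By (A.3), the divergence is at most $4V\le\vartheta\Lambda$.

Now suppose $N>N_0\Lambda$ and $V>\vartheta/4$. By (A.1), we can make $\nu$ as large as we wish by increasing $N_0$. Put $A=b^\beta/\eta=\nu^\beta$, so that
$$N\le A/\nu,\qquad nb^{2\beta+1}=\lambda,\qquad nb\eta^2=\lambda/A^2. \tag{B.1}$$

**Step 1: one crossing.** Fix smooth odd functions $\varsigma$ and $\omega$, bounded by one and non-negative on $[0,\infty)$. Let $\varsigma(y)=1$ for $y\ge1/4$. Let $\omega$ have compact support in $(-1/2,1/2)$, with $\omega(y)=y$ for $|y|\le1/4$.

On a cell of length $b$ centered at $s$, define the upward crossing
$$t\mapsto2\eta\,\varsigma\Big(\frac{t-s}b\Big)+c_4b^\beta\,\omega\Big(\frac{t-s}b\Big).$$
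Its negative is the downward crossing. Both join the levels $\pm2\eta$ and vanish only at $s$. The two summands have the same sign, so the absolute value is below $2\eta$ for a time of at most $4\eta/(c_4b^{\beta-1})$.

The $j$th derivative is $O\{(\eta+c_4b^\beta)b^{-j}\}$ for $1\le j\le q$. Any function built from such crossings and constant pieces therefore has Hölder constant at most $C(1/A+c_4)$. Such a function is admissible for small $c_4$ and large $N_0$.

**Step 2: the prior.** Cut $J$ into $D=\lfloor c_4N/8\rfloor$ equal segments. At each end of each segment, reserve an *end zone* of $Q=\lceil A\rceil$ cells of length $b$. The two zones fit, because for large $\nu$, (B.1) gives
$$n\eta^2\cdot2Qb\le\frac{4\lambda}A\le\frac{\vartheta\nu}{4A}\le\frac VD.$$

Independently in each segment, draw a fair sign $\sigma$ and one uniform cell from each end zone. If $\sigma=1$, put $f=2\eta$ on the segment. If $\sigma=-1$, let $f$ start at $2\eta$, cross downward in the first chosen cell, stay at $-2\eta$, and cross upward in the second.

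The total time with $|f|<2\eta$ is at most
$$8D\eta/(c_4b^{\beta-1})\le\varepsilon\wedge\tau.$$

**Step 3: the divergence.** Consider one segment and two independent draws $f,g$, with signs $\sigma,\sigma'$. By (A.4), the chi-square divergence $\mathcal X$ of the mixture on this segment satisfies
$$1+\mathcal X\le\mathbb E\exp\sum_j(f_jg_j+2f_j^2g_j^2).$$

Suppose the part between the end zones contains $n'$ design points. Then $n'\eta^2\le2V/D$. This part contributes $4\sigma\sigma'n'\eta^2+32n'\eta^4$ to the exponent. Averaging over the signs gives a factor of at most $\exp\{C(V/D)^2\}$.

Let $\mathcal C$ be the event that the two draws share a chosen cell. It is independent of the signs and has probability at most $2/A$. We have $|f|\le2\eta$ outside the chosen cells, and $|f|\le2\eta+c_4b^\beta$ inside them. The end zones therefore contribute at most
$$Cnb\big(Q\eta^2+\eta b^\beta+c_4^2b^{2\beta}\mathbf 1_{\mathcal C}\big)\le C\lambda/A+Cc_4^2\lambda\mathbf 1_{\mathcal C}.$$

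Since $\lambda\le(2\beta+2)\log\nu$, we can fix $c_4$ so that $\exp(Cc_4^2\lambda)\le\sqrt\nu$. Hence
$$\log(1+\mathcal X)\le C(V/D)^2+C\lambda/A+2\sqrt\nu/A.$$

The mixture is a product over segments, and on each segment the Kullback–Leibler divergence is at most $\log(1+\mathcal X)$. Using $D\asymp N$, $D/A\le1/\nu$ and $V\le2c(\vartheta)\sqrt{\Lambda N}$, the total divergence is at most
$$CV^2/N+C\nu^{-1/2}\le Cc(\vartheta)^2\Lambda+C\nu^{-1/2}\le\vartheta\Lambda.\qquad\square$$
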